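# Four Sample Complexities for Learning Dependency Structures in Weak Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision combines noisy labeling sources, and it must know which sources depend on one another. Varma et al. (2019) bounded the number of unlabeled samples needed to learn these dependencies in terms of the effective rank $r$ of the covariance matrix of the $m$ sources. We ask whether any dependence on $r$ is necessary. The answer turns on how many sources are individually accurate. Put $R=r^2/m$. The minimax sample complexity is of order $\log m$ plus a penalty for the missing label. The penalty is $R^{2/3}+\sqrt{R\log m}$ with two or fewer accurate sources, $\sqrt{R\log m}$ with three, $\sqrt R$ with four, and zero with five. With $R$ expressed through the total squared accuracy, these rates extend to all bounded-degree dependency graphs at any fixed interaction strength, and a polynomial-time algorithm attains them. The lower bounds hold even when the graph has at most six edges and no source is worse than random.

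## 1 Introduction

A label model treats the true label as a latent variable and infers it from the votes of heuristics, knowledge bases or other models (Dawid and Skene, 1979; Ratner et al., 2016). Two sources may agree because both are accurate or because they share a mistake. Structure learning has to separate these explanations without seeing a label.

With labels, order $\log m$ samples recover a bounded-degree graph on $m$ sources. Without labels, Bach et al. (2017) obtained the rate $m\log m$. Varma et al. (2019) improved it under structural conditions, using robust PCA and the effective rank $r$ of the source covariance. Their rate is $m^\tau$ when $r\lesssim m^\tau/\log m$, and $\log m$ when $r$ is bounded. Their lower bound is logarithmic and suggests that the missing label costs only a constant factor. This leaves open whether the effective rank measures the difficulty of the problem or only that of the analysis.

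We show that this depends on a small integer, the number $g$ of sources whose accuracy is bounded away from zero. When $r$ is a small constant multiple of $m$, the minimax sample complexities for $g=2,3,4,5$ are

$$m^{2/3},\qquad \sqrt{m\log m},\qquad \sqrt m,\qquad \log m .$$

We determine the order for every smaller $r$ as well. The label can therefore cost a polynomial factor, although the sample complexity stays sublinear. The supervised rate holds for every $g$ up to $r\asymp\sqrt{m\log m}$.

The steps come from the different amounts of help that accurate sources need from the others. Five accurate sources identify their own parameters, however they depend on each other. Three or four need to know the posterior mean of the label up to an affine map, which a crowd of weak sources can supply. Three can also hide among uninformative sources, and finding them costs a logarithm. Two need the crowd to calibrate the posterior as well. We do this with a statistic of two data points whose mean vanishes whenever their hidden labels agree. None of these arguments needs singleton separators, incoherence or decay of correlations.

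## 2 Background

**Related Work.** For fully observed Ising models, Santhanam and Wainwright (2012) give the information-theoretic limits, and Klivans and Meka (2017) give an efficient algorithm. Guarantees with hidden nodes usually restrict their degree (Bresler et al., 2008, 2019; Anandkumar and Valluvan, 2013), whereas the label is adjacent to every source. Anandkumar et al. (2012) allow a global hidden variable under rank conditions on conditional tables.

Sparse-plus-low-rank methods originate with Chandrasekaran et al. (2012), whose rejoinder asks whether the sparse part alone can be recovered from far fewer than $m$ samples. Ren and Zhou (2012) do this when the latent effect is entrywise negligible. Meng et al. (2014) use the effective rank for Gaussian estimation. The closest work to ours is Varma et al. (2019).

Three conditionally independent informative sources identify a binary label model (see Allman et al., 2009). Stanghellini and Vantaggi (2013) study local identifiability for a known graph. Our identification results are global and allow an unknown graph, even a complete one. Ising label models have recently been applied to language-model judges (Balasubramanian et al., 2026).

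We borrow several devices. Testing a candidate neighborhood against all small supersets is due to Bresler et al. (2008). Duplicating a spin system is classical (Ginibre, 1970). Kong and Valiant (2018) estimate quadratic forms from too few samples to estimate the vectors in them, and the exponents $1/2$ and $2/3$ occur in their moment bounds. Our lower bounds use the second-moment method (Ingster and Suslina, 2003).

**Problem Setup.** The sources $\lambda\in\{\pm1\}^m$ and the label $Y\in\{\pm1\}$ follow the model of Varma et al., written in $\pm1$ coding:

$$f(\lambda,y)\propto\exp\Big(\theta_Yy+\sum_i\theta_i\lambda_i+\sum_{ij\in G}\theta_{ij}\lambda_i\lambda_j+y\sum_iw_i\lambda_i\Big).\tag{1}$$

Here $G$ is a graph on the sources, and $w_i$ is the accuracy parameter of source $i$. We observe $n$ independent copies of $\lambda$ and must output $G$.

Fix $d\ge3$ and $\kappa\ge\kappa_0$, where $\kappa_0$ is a large absolute constant. Throughout, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $d$ and $\kappa$.

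**Definition 1.** The class $\mathcal M_g(m,\beta)$ consists of the models (1) such that:

- $G$ has maximum degree at most $d$, and $|\theta_{ij}|\ge1/\kappa$ on its edges;
- $|\theta_i|,|\theta_{ij}|,|w_i|\le\kappa$, and each label has probability at least $1/\kappa$;
- $\|w\|^2\ge\beta$;
- at least $g$ sources are *accurate*, meaning $|w_i|\ge1/\kappa$.

The learner is not told which sources are accurate.

**Example 1.** A developer writes two careful rules and generates $m$ keyword rules automatically, each with $w_i$ of order $m^{-1/2}$. No keyword rule is useful alone, but together they contribute a constant to $\|w\|^2$. They are the only evidence about whether the two careful rules are dependent.

## 3 Learning Structures from a Few Accurate Sources

### 3.1 Structure Learning Objective

We use two direct consequences of (1). Write $N(S)$ for the neighbors of $S$ in $G$, and say that $A$ *shields* $S$ if $A\supseteq S\cup N(S)$.

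**(F1)** Given all other variables, a source takes each value with probability at least $c$. Hence every assignment to $Y$ and a bounded number of sources has probability at least $c$.

**(F2)** Suppose $A$ shields $S$, and condition on any value of $\lambda_{A\setminus S}$. Then $\lambda_S$ is independent of the sources outside $A$ given $Y$. The log-density of $(\lambda_S,Y)$ consists of the terms of (1) that involve $S$, a term $by$, and a constant. If $|A|$ is bounded, then $|b|\le C$ by (F1).

For $x\in\{\pm1\}^S$, let $p_{S,A}(x)=\Pr(\lambda_S=x,\ \lambda_{A\setminus S}=\mathbf 1)$ and $L_{b,w}(x)=\log\cosh(b+w\cdot x)$. When $A$ shields $S$,

$$\log p_{S,A}(x)=\text{affine}(x)+\sum_{ij\subseteq S}\theta_{ij}x_ix_j+L_{b,w_S}(x),\tag{2}$$

and the posterior mean of $Y$ is $\psi_{b,w_S}(x)=\tanh(b+w_S\cdot x)$. We write $[F]_{ij}$ for the coefficient of $x_ix_j$ in the multilinear expansion of $F$. To read off $\theta_{ij}$, we must remove the last term of (2).

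### 3.2 Two Identification Lemmas

For $w\in\mathbb R^5$ and $x$ uniform on $\{\pm1\}^5$, define

$$\Phi_i(w)=-\mathbb E\Big[\log\cosh(w\cdot x)\prod_{k\ne i}x_k\Big].$$

**Lemma 1 (Five sources).**

(a) The map $\Phi$ is a diffeomorphism from $(0,\infty)^5$ onto the cone $\mathcal C=\{y:\ y_i+y_j>0\text{ for all }i\ne j\}$.

(b) In any dimension, if $w$ has at least five nonzero coordinates and $L_{b,w}-L_{b',w'}$ has degree at most two, then $(b',w')=\pm(b,w)$.

**Lemma 2 (Three sources).** If $w$ has at least three nonzero coordinates and $\psi_{b',w'}=c_0+c_1\psi_{b,w}$ for real numbers $c_0$ and $c_1\neq0$, then $(b',w')=\pm(b,w)$.

Neither lemma has exceptional parameter values. This is what allows guarantees that are uniform over the class.

### 3.3 Matched Pairs

Let $J$ be an independent set of $G$ whose neighborhoods are known. We call its members *witnesses*. Given two independent data points $(\lambda,Y)$ and $(\lambda',Y')$, put

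$$Z_k=(\lambda_k-\lambda'_k)\,\mathbf 1\{\lambda_{N(k)}=\lambda'_{N(k)}\},\qquad k\in J.$$

For $S\subseteq A$, let $\mathcal E(x,x')$ be the event that $\lambda_S=x$, $\lambda'_S=x'$ and $\lambda_{A\setminus S}=\lambda'_{A\setminus S}=\mathbf 1$. Set $\mu(x,x')=\mathbb E[Z\mathbf 1_{\mathcal E(x,x')}]$.

**Lemma 3 (Matched pairs).** Suppose that $A$ has bounded size, shields $S$ and is disjoint from $J$. Write $p=p_{S,A}$ and $\psi=\psi_{b,w_S}$, and let $p_\pm=p(1\pm\psi)/2$. Let $\mathbb E_*$ denote expectation given $Y=1$, $Y'=-1$ and $\lambda_{A\setminus S}=\lambda'_{A\setminus S}=\mathbf 1$. Then $u=\mathbb E_*Z$ satisfies $\|u\|\asymp\|w_J\|$, and

$$\mu(x,x')=\tfrac12\,p(x)p(x')\big(\psi(x)-\psi(x')\big)\,u,\tag{3}$$

$$\mathbb E\big[Z_kZ_l\mathbf 1_{\mathcal E(x,x)}\big]=2p_+(x)p_-(x)\,\mathbb E_*[Z_kZ_l]\qquad(k\ne l).\tag{4}$$

Identity (3) supplies the input to Lemma 2. Identity (4) removes the label altogether, because

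$$\log\big(p_+(x)p_-(x)\big)=\text{affine}(x)+2\sum_{ij\subseteq S}\theta_{ij}x_ix_j.\tag{5}$$

**Algorithm 1.** The inputs are the samples and $d,\kappa,g$. The Appendix specifies each step.

1. For each pair of sources, seek a fit of the form (2) with five non-negligible accuracies. If this settles every pair, return the resulting graph.
2. Compute a rough graph $\hat G$ by ignoring the last term of (2).
3. Draw a random independent set of $\hat G$ to serve as witnesses.
4. Score the sources, and let $S$ be the four with the highest scores.
5. Correct the edges of $\hat G$ inside $S$, using (3) if $g\in\{3,4\}$ and (4) if $g\le2$.

## 4 Analysis

### 4.1 The Effective Rank

Let $\Sigma_O=\operatorname{Cov}(\lambda)$ and $r_e(\Sigma_O)=\operatorname{tr}\Sigma_O/\|\Sigma_O\|$. The singleton separator assumption of Varma et al. says that $G$ is a disjoint union of cliques. In that case the effective rank measures the total accuracy.

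**Lemma 4.** For a model in $\mathcal M_0(m,0)$ whose graph is a disjoint union of cliques, $r_e(\Sigma_O)\asymp m/(1+\|w\|^2)$.

### 4.2 Main Results

Put $R=m/\beta^2$, and define $\rho_g$ by Table 1.

| Accurate sources | Rate $\rho_g$ | Order when $\beta\asymp m^{1-\tau}$, $\frac12<\tau\le1$ |
|---|---|---|
| $g\le2$ | $\log m+\sqrt{R\log m}+R^{2/3}$ | $m^{(4\tau-2)/3}$ |
| $g=3$ | $\log m+\sqrt{R\log m}$ | $m^{\tau-1/2}\sqrt{\log m}$ |
| $g=4$ | $\log m+\sqrt R$ | $m^{\tau-1/2}$ |
| $g\ge5$ | $\log m$ | $\log m$ |

*Table 1: Minimax sample complexities. The last column corresponds to effective rank $m^\tau$, where the rate of Varma et al. is $m^\tau$ up to a logarithm. For $\tau\le1/2$, every row has order $\log m$.*

**Theorem 1 (Upper bound).** Let $C\le\beta\le m/4$ and $n\ge C\rho_g$. For every model in $\mathcal M_g(m,\beta)$, Algorithm 1 returns $G$ with probability at least $2/3$. It runs in time $n\,m^{O(d)}$ and does not need to know $\beta$.

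Taking the most frequent output of $O(\log(1/\delta))$ independent runs reduces the failure probability to $\delta$.

## 5 Information-Theoretic Lower Bound

**Theorem 2 (Lower bound).** Let $C\le\beta\le m/4$, $g\le m/4$ and $n\le c\rho_g$. Every procedure fails with probability greater than $1/3$ on some model in $\mathcal M_g(m,\beta)$. This remains true when $\theta_Y$ and all $\theta_i$ vanish, all $w_i\ge0$, and the edges of $G$ form a single clique on at most four sources.

By Lemma 4, for unions of cliques and $C\le r\le cm$, the condition $r_e(\Sigma_O)\le r$ implies $\|w\|^2\ge cm/r$ and is implied by $\|w\|^2\ge Cm/r$. The two theorems therefore answer our question.

**Corollary 1.** Let $C\le r\le cm$ and $g\le m/4$. Among the models in $\mathcal M_g(m,0)$ with singleton separators and $r_e(\Sigma_O)\le r$, the minimax sample complexity has order $\rho_g$ with $R=r^2/m$.

The hard instances consist of a small core whose distribution does not determine its graph, together with a crowd of weak sources. The crowd makes the graph identifiable, but the learner does not know which of its members are informative. Without the crowd, the instances for $g\le4$ cannot be distinguished at any sample size. Some lower bound on $\beta$ is thus necessary in Theorem 1.

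## 6 Conclusion

The effective rank governs weak supervision structure learning through $r^2/m$, and only when fewer than five sources are known to be accurate. Each of the third, fourth and fifth accurate sources lowers the order of the sample complexity.

Our rates are sharp in $m$ and $r$ for fixed $d$ and $\kappa$. Some constants come from compactness, so we do not obtain an explicit dependence on the degree as Varma et al. do. Finding that dependence, and removing $d$ from the exponent of the running time, remain open.

## Appendix: Proofs

### Proof of Lemma 1

**An identity.** For $a=(a_0,a_1,a_2,a_3)$, define the symmetric function

$$\Delta(a)=-\mathbb E[x_0x_1x_2x_3\log\cosh(a\cdot x)].$$

Let $\Pi_\pm$ be the product of $\cosh(a_0+a_1x_1+a_2x_2+a_3x_3)$ over the four points with $x_1x_2x_3=\pm1$. Then $8\Delta=\log(\Pi_-/\Pi_+)$. Write $c_i=\cosh2a_i$ and $s_i=\sinh2a_i$. Pairing the factors that have the same $x_1$ gives

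$$4\Pi_\pm=(c_0c_1+c_2c_3)^2-(s_0s_1\pm s_2s_3)^2.$$

Hence

$$8\Delta(a)=\log\big(1+s_0s_1s_2s_3/\Pi_+\big).\tag{6}$$

If $\{i,j,k,l,h\}=\{1,\dots,5\}$, restricting to $x_i=x_j$ gives $\Phi_i+\Phi_j=\Delta(w_i+w_j,w_k,w_l,w_h)$. So $\Phi$ maps the positive orthant into $\mathcal C$.

**The derivative is invertible.** Suppose $D\Phi(w)v=0$. The even function $q(x)=(v\cdot x)\tanh(w\cdot x)$ then has no quartic terms, so its degree is at most two. Put $F=v\cdot x-q$. Then $Fe^{2w\cdot x}=v\cdot x+q$ also has degree at most two.

Consider the signed product measure

$$\nu(x)=\prod_{i=1}^5\frac{x_ie^{2w_ix_i}}{2\sinh2w_i}.$$

For every $P$ of degree at most two, $PFe^{2w\cdot x}$ has degree at most four and is orthogonal to $x_1\cdots x_5$. Thus $\int PF\,d\nu=0$.

The functions $\prod_{i\in T}(x_i-\coth2w_i)$ with $|T|\le2$ form a basis of the polynomials of degree at most two. They are orthogonal under $\nu$, and their squares integrate to $\prod_{i\in T}(1-\coth^22w_i)\ne0$. Therefore $F=0$, and taking its odd part gives $v=0$.

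**The map is proper.** Let $\Phi(w)$ range over a compact subset of $\mathcal C$. In this part, constants depend on that subset. By symmetry assume $w_1\ge\dots\ge w_5>0$. Then

$$\Delta(w_1+w_2,w_3,w_4,w_5)\ge c.$$

Since $\log\cosh$ is 1-Lipschitz, this gives $w_5\ge c$. On $[t,\infty)$, the function $\log\cosh$ is within $e^{-2t}$ of an affine function. So the same inequality gives $w_1+w_2\le w_3+w_4+w_5+C$, and hence $w_1\le2w_4+C$.

All arguments of $\Phi_4+\Phi_5=\Delta(w_4+w_5,w_1,w_2,w_3)$ now lie in $[w_4,2w_4+C]$. Suppose $w_4\to\infty$ along a sequence. Divide by $w_4$ and pass to a subsequence. Since $\log\cosh t-|t|$ is bounded, we obtain $a\in[1,2]^4$ with $\mathbb E[x_0x_1x_2x_3|a\cdot x|]=0$.

Order the entries as $a_0\ge\dots\ge a_3$, and let $e=a_1+a_2-a_0\ge0$. Direct summation gives

$$-8\,\mathbb E\big[x_0x_1x_2x_3|a\cdot x|\big]=|e+a_3|-|e-a_3|+2a_3>0,$$

a contradiction. So $w$ stays in a compact subset of the orthant.

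A proper local diffeomorphism between connected manifolds is a covering map. The cone $\mathcal C$ is convex, so the covering has one sheet. This proves (a).

**Signs.** Suppose $w\in\mathbb R^5$ has no zero coordinate and $\Phi(w')=\Phi(w)$. After flipping variables, assume $w>0$. If $w'_i=0$, then $\Phi_j(w')=0$ for all $j\ne i$, which is impossible in $\mathcal C$.

Let $\sigma_i$ be the sign of $w_i'$. Then $\Phi_i(w')=(\sigma_i\prod_k\sigma_k)\Phi_i(|w'|)$, and the five sign factors have product $1$. If two of them were negative, the corresponding pair sum would be negative. So all are positive, the $\sigma_i$ coincide, and (a) gives $w'=\pm w$.

Treating the bias as the weight of a fifth variable, we conclude that (b) holds in dimension four whenever the bias and all four weights are nonzero.

**Part (b).** Choose a set $T$ of four coordinates with nonzero weights. Fixing the other coordinates to a value $z$ produces biases $b(z)$ and $b'(z)$. The fifth nonzero weight ensures that some $b(z)\ne0$. Hence $w'_T=\pm w_T$, and we may assume that the sign is positive. The four-dimensional case now gives $b'(z)=b(z)$ whenever either side is nonzero, and so for every $z$. Thus $(b',w')=(b,w)$. ∎

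### Proof of Lemma 2

Let $z(x)=e^{2(b+w\cdot x)}$ and $z'(x)=e^{2(b'+w'\cdot x)}$. Since $\psi_{b,w}=(z-1)/(z+1)$, the hypothesis says that $z'=M(z)$, where $M(z)=(a_1z+a_2)/(a_3z+a_4)$ is invertible and fixes $-1$.

Suppose $w_1w_2w_3\ne0$, and consider a face on which only $x_1$ and $x_2$ vary. Along its two diagonals, the values of $z$ have the same product $P$ and different sums. The values of $z'$ also have equal products along the two diagonals. Hence

$$\frac{a_1^2P+a_1a_2\sigma+a_2^2}{a_3^2P+a_3a_4\sigma+a_4^2}$$

takes the same value at two different values of $\sigma$. Its determinant, $(a_2a_3-a_1a_4)(a_1a_3P-a_2a_4)$, must vanish. So $a_1a_3P=a_2a_4$.

Flipping $x_3$ changes $P$, which forces $a_1a_3=a_2a_4=0$. Thus $M(z)$ is a multiple of $z$ or of $1/z$. Since $M(-1)=-1$, we get $z'=z^{\pm1}$. ∎

### Proof of Lemma 3

Let $\mathcal F$ be generated by both labels and by all sources outside $J$ in both data points. Given $\mathcal F$, the $Z_k$ are independent. When the two neighborhoods of $k$ agree, both copies of $k$ see the same bounded field $h_k=\theta_k+\sum_j\theta_{kj}\lambda_j$. The conditional mean of $Z_k$ is then $\tanh(h_k+w_kY)-\tanh(h_k+w_kY')$. By the mean value theorem,

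$$\bar Z_k:=\mathbb E[Z_k\mid\mathcal F]=(Y-Y')\,w_k\phi_k,\tag{7}$$

where $\phi_k\in[c,1]$ if the neighborhoods agree and $\phi_k=0$ otherwise. By (F1), $\mathbb E_*\phi_k\ge c$, so $\|u\|\asymp\|w_J\|$.

The events $\mathcal E(x,x')$ belong to $\mathcal F$. By (7), the case $Y=Y'$ contributes nothing to (3) or (4). No witness has a neighbor in $S$, so $Z$ does not involve $\lambda_S$ or $\lambda'_S$. By (F2), it is independent of them given the labels and the values on $A\setminus S$.

Exchanging the two data points negates $Z$. The two cases with $Y\ne Y'$ therefore add up to (4) for the second moment, and to

$$\big(p_+(x)p_-(x')-p_-(x)p_+(x')\big)u$$

for the first. Substituting $p_\pm=p(1\pm\psi)/2$ gives (3). ∎

### Proof of Lemma 4

Let $\Sigma_t$ be the covariance of the Ising model on $G$ with fields $\theta_i+tw_i$, for $|t|\le1$. It is block diagonal with blocks of size at most $d+1$. Each configuration of a block has probability at least $c$, so $cI\preceq\Sigma_t\preceq(d+1)I$.

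Differentiating the mean in $t$ gives

$$v:=\mathbb E[\lambda\mid Y=1]-\mathbb E[\lambda\mid Y=-1]=\Big(\int_{-1}^1\Sigma_t\,dt\Big)w,$$

so $\|v\|\asymp\|w\|$. With $\pi=\Pr(Y=1)$, we have $\Sigma_O=\pi\Sigma_1+(1-\pi)\Sigma_{-1}+\pi(1-\pi)vv^T$. Its trace has order $m$, and its norm has order $1+\|w\|^2$. ∎

### Proof of Theorem 1

Split the data into a fixed number of batches, each containing $N\asymp n$ pairs of data points. Put $\epsilon=1/(4\kappa)$. We choose a small $\epsilon'<\epsilon$, then a small $\eta$, and finally the constant $C$ in the theorem. Define

$$H=\{i:|w_i|>\epsilon\}\ \subseteq\ H'=\{i:|w_i|\ge\epsilon'\}.$$

An estimate of $\theta_{ij}$ gives the verdict "edge" if its absolute value is at least $2\epsilon$. Any estimate with error below $2\epsilon$ gives the right verdict.

By (F1), Hoeffding's inequality and $N\ge C\log m$, the first batch gives, with probability $0.99$,

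$$\|\log\hat p_{S,A}-\log p_{S,A}\|_\infty\le\eta\quad\text{for all }S\subseteq A\text{ with }|A|\le14(d+1).$$

We assume this event. Each further event below also has probability at least $0.99$, and there are fewer than twenty of them.

**Step 1: five sources.** A *fit* to $(S,A)$ consists of a polynomial $q$ of degree at most two and parameters $(b',w')$ such that

$$\|\log\hat p_{S,A}-q-L_{b',w'}\|_\infty\le2\eta.$$

We require that $b'$ obey the bound in (F2), that $\|w'\|_\infty\le\kappa$, and that five coordinates of $w'$ have magnitude at least $\epsilon'$. We restrict $(b',w')$ to a finite net of this compact set, fine enough to approximate $L_{b',w'}$ within $\eta$. Finding $q$ then takes a bounded number of linear programs of bounded size.

A verdict for $ij$ is *certified* if there are sets $\{i,j\}\subseteq S\subseteq A$, with $|S|\le7$ and $|A|\le7(d+1)$, that have the following property. For every $A'\supseteq A$ of size at most $14(d+1)$, some fit to $(S,A')$ has $[q]_{ij}$ giving that verdict.

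Every certified verdict is right. Indeed, take $A'=A\cup N(S)$. By (2), $L_{b,w_S}-L_{b',w'}$ is within $3\eta$ of a quadratic. Lemma 1(b) and compactness show that its sup norm is at most $\epsilon$ when $\eta$ is small. Hence $|[q]_{ij}-\theta_{ij}|\le\epsilon+3\eta<2\epsilon$.

If $|H'|\ge5$, every pair has a certified verdict: let $S$ consist of $i$, $j$ and five members of $H'$, and let $A=S\cup N(S)$. This proves the theorem for $g\ge5$. If the algorithm continues past this step, then $|H'|\le4$.

**Step 2: the rough graph.** Let $S=\{i,j\}$. Omit $ij$ from $\hat G$ exactly when some $A\supseteq S$ of size at most $2(d+1)$ satisfies

$$\big|[\log\hat p_{S,A'}]_{ij}\big|<2\epsilon\quad\text{for all }A'\supseteq A\text{ with }|A'|\le4(d+1).$$

We have $|[L_{b,w_S}]_{ij}|\le\min(|w_i|,|w_j|)$. So the decision is right unless both $i$ and $j$ lie in $H$. To see this, use $A=S\cup N(S)$ for a non-edge, and $A'=A\cup N(S)$ for an edge.

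In particular, $\hat G$ has degree at most $d+3$; the algorithm aborts if it does not. Let $\bar T$ denote $T$ together with its neighbors in $\hat G$. Then $\bar T$ shields $T$ whenever $T\supseteq H$, and it shields $\{i\}$ whenever $i\in T\setminus H$.

**Step 3: witnesses.** Mark each source independently with probability $1/400$. Let $I$ consist of the marked sources that have no marked neighbor in $\hat G$. With probability $0.99$, $I$ avoids $H'$. It is then an independent set of $G$ with known neighborhoods.

The variable $B=\|w_I\|^2$ has mean at least $c\|w\|^2$. Membership in $I$ is independent for sources at distance greater than two in $\hat G$, so $\operatorname{Var}B\le C\sum_iw_i^4\le C\|w\|^2$. Since $\beta$ is large, $B\ge c\beta$ with probability $0.99$.

Fix such an $I$. Whenever we condition on a bounded set $A$, we use the witnesses $J=I\setminus A$. They satisfy $B/2\le\|w_J\|^2\le B$, and (7) gives $\|\bar Z\|\le2\sqrt B$.

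*A concentration bound.* Let $\hat\mu$ be the average of $Z\mathbf 1_{\mathcal E(x,x')}$ over a batch. Here $A$ need not shield $S$. Write $\hat\mu=\mu+e+\zeta$, where $\mu+e$ is the average of $\bar Z\mathbf 1_{\mathcal E(x,x')}$. Then $\|\mu+e\|\le2\sqrt B$.

Let $1\le t\le\min(N,m)$. Each of the following bounds holds with probability at least $1-2e^{-t}$:

$$\|e\|\le C\sqrt{Bt/N},\qquad|\langle\zeta,v\rangle|\le C\|v\|\sqrt{t/N}\ \text{ for a fixed }v,\qquad\|\zeta\|\le C\sqrt{m/N}.\tag{8}$$

The first follows from $\mathbb E\|e\|^2\le4B/N$ and the bounded differences inequality. The others hold because, given $\mathcal F$ for every pair in the batch, $\zeta$ has independent centered sub-Gaussian coordinates with variance proxy $C/N$.

Take two such averages $\hat\mu,\hat\mu'$ from independent batches, with the same $A$. Expanding their inner product and using $B\ge c\beta$ gives, with probability $1-Ce^{-t}$,

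$$|\langle\hat\mu,\hat\mu'\rangle-\langle\mu,\mu'\rangle|\le CB\Big(\sqrt{t/N}+\frac{\sqrt{Rt}}N\Big).\tag{9}$$

**Step 4: locating $H$.** We construct scores under which every member of $H$ beats every source outside $H'$. Since $|H'|\le4$, the set $S$ of the four highest scores then contains $H$.

*Case $g\le3$.* For each four-element set $T\ni i$, estimate $\|\mu(1,-1)\|^2$ for the sets $\{i\}\subseteq\bar T$ by an inner product as in (9). The score of $i$ is the largest of these estimates. Take $t=5\log m$. Since $N\ge C(\log m+\sqrt{R\log m})$, all errors are at most $\eta B$.

If $i\notin H'$, then every $\bar T$ shields $\{i\}$, and (3) bounds the score by $(C\epsilon'^2+\eta)B$. If $i\in H$, then a choice $T\supseteq H$ gives a score of at least $(c-\eta)B$. These constants do not depend on $\epsilon'$, so the scores separate for small $\epsilon'$ and $\eta$.

*Case $g=4$.* Here $H=H'$ consists of the four accurate sources. Consider all four-element sets $T\ni i$, and all three-dimensional faces of $\{\pm1\}^T$ on which $x_i$ varies. The score of $i$ is the largest absolute cubic coefficient of $\log\hat p_{T,\bar T}$ on such a face.

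If $i\notin H'$, then by (F2) the log-odds of $\lambda_i$ given the rest of $\bar T$ is within $2\epsilon'$ of an affine function. Its score is at most $\epsilon'+\eta$.

If $i\in H$, take $T=H=\{i,j,k,l\}$. The cubic coefficients on the faces $x_l=\pm1$ are $-\Delta(b\pm w_l,w_i,w_j,w_k)$. For one choice of sign, all four arguments have magnitude at least $1/\kappa$. By (6), the score is at least $c-\eta$. Again the scores separate.

**Step 5: the edges inside $S$.** Now $\bar S$ shields $S$, and $\hat G$ is right on all pairs not contained in $S$. We use fresh batches and $A=\bar S$.

*Case $g\in\{3,4\}$.* Apply (9), with constant $t$, to all the inner products $\langle\mu(x,\mathbf 1),\mu(x',\mathbf 1)\rangle$. Since $N\ge C(1+\sqrt R)$, the errors are at most $\eta B$. By (3), dividing by the estimated probabilities yields the matrix

$$\|u\|^2\big(\psi(x)-\psi(\mathbf 1)\big)\big(\psi(x')-\psi(\mathbf 1)\big)$$

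with error $C\eta B$. This matrix has rank one. Its norm is at least $cB$, because $S$ contains an accurate source. A leading singular vector of the estimate therefore gives the line spanned by $\psi-\psi(\mathbf 1)$ within angle $C\eta$.

Consider the compact set of bounded parameters $(b,w_S)$ with at least three accurate coordinates. On this set the line depends continuously on the parameters, and by Lemma 2 it determines them up to sign. For small $\eta$, a search over a finite net thus recovers $L_{b,w_S}$ within $\epsilon$. Subtracting it in (2) gives the right verdicts.

*Case $g\le2$.* For each $i\in S$, let $a$ be a batch estimate of $\mu(\mathbf 1,\mathbf 1^{(i)})$, where $\mathbf 1^{(i)}$ has coordinate $i$ flipped. Put

$$Q=\sum_{k\ne l}a_ka_lZ_kZ_l.$$

Let $\hat F(x)$ be the average of $Q\mathbf 1_{\mathcal E(x,x)}$ over another batch. By (4), its mean given $a$ is

$$F(x)=2p_+(x)p_-(x)\,\mathbb E_*Q.$$

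Whatever the value of $a$, if $F$ is positive then (5) gives $\theta_{jk}=\frac12[\log F]_{jk}$. It remains to bound the noise, recognize when $F$ exceeds it, and show that this happens when needed.

*Noise.* We have $|Q|\le\langle a,Z\rangle^2+4\|a\|^2$. The coordinates of $Z-\bar Z$ are bounded, centered and independent given $\mathcal F$. Writing $a=\mu+e+\zeta$ as in Step 3, we get

$$\mathbb EQ^2\le C\big(\mathbb E\|a\|^4+\mathbb E\langle a,\bar Z\rangle^4\big)\le Cs^2,\qquad s:=B^2+m/N.$$

By Chebyshev's inequality, with probability $0.99$,

$$|\hat F(x)-F(x)|\le Cs/\sqrt N\quad\text{for all }x\text{ and all }i\in S.\tag{10}$$

*Estimating the noise level.* Let $M$ be the off-diagonal part of $\mathbb EZZ^T$. By (7) and (F1), $|M_{kl}|\asymp|w_kw_l|$. Since $B$ is large, $\|M\|_F^2\asymp B^2$.

Estimate $\|M\|_F^2$ by the inner product $\hat V$ of two independent batch estimates of $M$. This is a two-sample U-statistic with kernel $\sum_{k\ne l}Z_kZ_l\tilde Z_k\tilde Z_l$. Conditionally on $\mathcal F$ for both pairs, the products $Z_k\tilde Z_k$ are independent and bounded, and their means sum to at most $4B$ in absolute value. So the kernel has second moment at most $C(B^4+m^2)$.

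The projection of the kernel is $Z^TMZ$. Expanding around $\bar Z$ bounds its second moment by $CB^2\|M\|_F^2\le CB^4$. Hence

$$\operatorname{Var}\hat V\le C\big(B^4/N+m^2/N^2\big).$$

It follows that $\hat s=\max(\hat V,0)+m/N$ satisfies $\hat s\asymp s$ with probability $0.99$.

*Decision.* Accept $i$ if $\min_x\hat F(x)\ge C_1\hat s/\sqrt N$, for a large constant $C_1$. By (10), an accepted $\hat F$ has relative error at most $C/C_1$. The estimates $\frac12[\log\hat F]_{jk}$ then give the right verdicts inside $S$, and we use them. If no $i$ is accepted, we keep $\hat G$.

Keeping $\hat G$ is right when $H$ is empty. Otherwise take $i\in H$. By (3), $\mu(\mathbf 1,\mathbf 1^{(i)})=\gamma u$ with $|\gamma|\ge c$. By (8), $|\langle a,u\rangle|\ge cB$ with probability $0.99$. Conditional independence, Jensen's inequality and $|a_k|\le2$ give

$$\mathbb E_*Q=\mathbb E_*\langle a,\bar Z\rangle^2-\sum_ka_k^2\,\mathbb E_*\bar Z_k^2\ \ge\ \langle a,u\rangle^2-16B\ \ge\ cB^2.$$

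So $F(x)\ge cB^2$ for all $x$. On the other hand,

$$s/\sqrt N\le B^2\big(N^{-1/2}+CRN^{-3/2}\big).$$

Since $N\ge C(1+R^{2/3})$, the index $i$ is accepted.

Every step enumerates only sets of size $O(d)$, which gives the running time. ∎

### Proof of Theorem 2

All fields are zero, so $Y$ is uniform. Sources not mentioned are isolated and have $w_i=0$. By continuity, zero accuracies may be replaced with sufficiently small positive ones. The nonzero couplings and core accuracies below are absolute constants, so they satisfy Definition 1 when $\kappa_0$ is large. Note that $m\ge4\beta$ is large.

**The term $\log m$.** Give $\lfloor m/2\rfloor$ isolated sources $w_i=1$. Among the others, fix $\lfloor m/4\rfloor$ disjoint pairs and give one of them coupling $1$. Each such model is within KL divergence $\log2$ of the edgeless model. Fano's inequality gives the bound $c\log m$.

If $R<\log m$, then $\rho_g\le3\log m$ and we are done. Otherwise every term of $\rho_g$ is at most $R$, so we may assume $1\le n\le cR$.

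**The crowd.** Take $m_0=\lfloor m/2\rfloor$ isolated sources with $\mathbb E[\lambda_k\mid Y]=\sigma_kaY$, where

$$a^2=\frac1{8n},\qquad\sigma_k\overset{\text{iid}}\sim\text{Bernoulli}(\pi),\qquad\pi=\frac{16n\beta}{m_0}\le\frac12.$$

The $\sigma_k$ are drawn once, before the samples. By Chernoff's bound, $\|w\|^2\ge a^2\sum_k\sigma_k\ge\beta$ with probability at least $0.99$. It therefore suffices to show that the average error under this prior is at least $0.45$. We call the remaining sources the *core*. Their joint law with $Y$ does not depend on the crowd parameters.

Let $U=(aY_1,\dots,aY_n)$. Given the labels, the vote vectors of the crowd members are independent. Each has density

$$f_U(x)=1-\pi+\pi e_U(x),\qquad e_U(x)=\prod_{t=1}^n(1+U_tx_t),$$

with respect to the uniform law on $\{\pm1\}^n$. We will use the facts

$$\int e_ue_{u'}=\prod_t(1+u_tu'_t),\qquad m_0\pi^2\le Cn^2/R.$$

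Condition on the core data, and let $U,\tilde U$ be independent draws from the conditional law of $U$. The $\chi^2$ divergence of the crowd data from the uniform law satisfies

$$1+\chi^2=\mathbb E\Big[1+\pi^2\Big(\prod_t(1+U_t\tilde U_t)-1\Big)\Big]^{m_0}\le e^{Cn^2/R}.$$

Hence

$$\mathrm{KL}\big(\text{data}\ \big\|\ \text{core data}\otimes\text{uniform}\big)\le Cn^2/R.\tag{11}$$

**The term $\sqrt R$, for $g\le4$.** Take core accuracies $w=t(1,1,1,1)$ and $w'=t(2,2,2,s)$. As $t\to0$, identity (6) gives $\Delta(w)/t^4\to2$ and $\Delta(w')/t^4\to16s$. For a small fixed $t$, some $s\in[1/16,1/4]$ therefore satisfies $\Delta(w)=\Delta(w')$. Then

$$L_{0,w}-L_{0,w'}=\text{const}+\sum_{i<j}\theta_{ij}x_ix_j,\qquad\theta_{ij}=w_iw_j-w'_iw'_j+O(t^4),$$

and all six $\theta_{ij}$ are nonzero.

So the edgeless core with accuracies $w$ has the same observable law as the clique with accuracies $w'$ and couplings $\theta_{ij}$. By (11) and Pinsker's inequality, the two data laws are within total variation $0.1$ when $n\le c\sqrt R$. The average error is then at least $0.45$.

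**The term $\sqrt{R\log m}$, for $g\le3$.** Fix $\lfloor m/6\rfloor$ disjoint triples in the core. Choose one, give its sources $w_i=1$, and give its three edges the coupling $-\frac14\log(\cosh3/\cosh1)$. These couplings cancel $\log\cosh(x_1+x_2+x_3)$ up to a constant. The core is therefore uniform, whichever triple is chosen.

By (11), every hypothesis is within KL divergence $Cn^2/R$ of the uniform law. Fano's inequality gives average error at least $1/2$ when $n\le c\sqrt{R\log m}$.

**The term $R^{2/3}$, for $g\le2$.** The core has two accurate sources with common accuracy $w$. Consider two hypotheses:

- There is no edge, $\tanh2w=1/2$, and the crowd has amplitude $a$.
- There is an edge with $e^{4\theta_{12}}=5/4$, $\tanh2w=1/4$, and the crowd has amplitude $2a$.

Under the second hypothesis, set $U_t=2aY_t$.

The odds that the two sources agree are $e^{2\theta_{12}}\cosh2w=\sqrt{4/3}$ in both cases. So the core data have the same law, and we condition on them. Under either hypothesis the $U_t$ are independent, satisfy $|U_t|\le2a$, and have the same means

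$$\bar U_t=a(\lambda_{t1}+\lambda_{t2})/4.$$

We compare both crowd laws with the product law $f_{\bar U}^{\otimes m_0}$. With $\varphi_U=f_U-f_{\bar U}$,

$$1+\chi^2=\mathbb E\Big(1+\int\frac{\varphi_U\varphi_{\tilde U}}{f_{\bar U}}\Big)^{m_0}.$$

Since $f_{\bar U}\ge1-\pi\ge1/2$, every integer $j\ge1$ satisfies

$$\mathbb E\Big(\int\frac{\varphi_U\varphi_{\tilde U}}{f_{\bar U}}\Big)^j=\int\frac{\big(\mathbb E\prod_{l=1}^j\varphi_U(x^l)\big)^2}{\prod_{l=1}^jf_{\bar U}(x^l)}\ \le\ 2^j\,\mathbb E\Big(\int\varphi_U\varphi_{\tilde U}\Big)^j.$$

The binomial theorem now gives

$$1+\chi^2\le\mathbb E\exp\Big(2m_0\Big|\int\varphi_U\varphi_{\tilde U}\Big|\Big).$$

The last integral is $\pi^2$ times a sum of four products $\pm\prod_t(1+u_tu'_t)$, with $u\in\{U,\bar U\}$ and $u'\in\{\tilde U,\bar U\}$. Two have a plus sign and two have a minus sign. Since $|u_tu'_t|\le1/(2n)$, each product equals $e^{\langle u,u'\rangle}+O(1/n)$.

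Each $\langle u,u'\rangle$ is a sum of $n$ independent terms of magnitude at most $1/(2n)$, and all four have mean $\|\bar U\|^2$. The common value $e^{\|\bar U\|^2}$ cancels in the signed sum. By Hoeffding's inequality,

$$\Big|\int\varphi_U\varphi_{\tilde U}\Big|\le\frac{\pi^2X}{\sqrt n},$$

where $X$ has sub-Gaussian norm bounded by an absolute constant. Thus

$$1+\chi^2\le\mathbb E\exp\big(Cn^{3/2}X/R\big)\le1.01\qquad\text{when }n\le cR^{2/3}.$$

Both hypotheses are within total variation $0.05$ of the same law, so the average error is at least $0.45$.

The sum defining $\rho_g$ is at most three times its largest term, which completes the proof. ∎
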